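# Digital Blind Box: Approaching the Optimal Download Exponent with Messages of Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random symmetric private information retrieval (RSPIR), two databases that store the same $K$ messages of $L$ symbols answer without being queried. The user must obtain one random message and nothing else, and neither database may know which one. The general scheme of Wang and Ulukus downloads $KL$ symbols, while every scheme must download $\Omega(\sqrt K L)$. Secretive coded caching can be adapted to reach this order, but with $L$ exponential in $\sqrt K$. We show that far shorter messages suffice. For every fixed $0<\epsilon<1/2$, all large $K$ and every finite field, we construct a linear scheme with download at most $K^{1/2+\epsilon}L$ and $L\le K^{1/(8\epsilon)}$. A second scheme has download at most $(2+\epsilon)\sqrt K L$ and $L\le K^{3\ln K/\epsilon}$. Both have zero error and perfect privacy. We also determine the order in $K$ of the capacity for any fixed number $N$ of databases, any collusion size, and any fixed total variation leakage of the index. Polynomial message length again comes arbitrarily close to the optimal exponent. In particular, without collusion the capacity is $\Theta(K^{-1/2})$ for leakage below $1/N$, and $\Theta(1)$ from $1/N$ on. We prove no lower bound on the message length.

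## I. Introduction

A blind box holds one prize from a known collection. The buyer does not choose the prize, and the seller does not learn it. Wang and Ulukus [1] modeled the digital version of this transaction as random symmetric private information retrieval (RSPIR). Private information retrieval (PIR) [2] hides the retrieved index from each database, and symmetric PIR [3], [4] also hides the other messages from the user. RSPIR keeps both requirements and removes the queries, so that the index is determined by independent random choices of the databases.

For two databases and $K$ messages of length $L$, the capacity was found in [1] for $K\le4$. For general $K$, the scheme of [1] downloads $D=KL$ symbols, as many as there are in the whole collection. On the other hand, it already works with $L=1$. We ask how far the download can be reduced while the messages stay short.

Without database privacy, the problem is non-interactive random-index PIR [5]. Kolby, Roy, Sternad and Yakoubov [6] gave a square-root lower bound and a sublinear scheme for two servers. When the index is the sum of the two choices, it is the simultaneous-message addressing problem [7], [8]. There a square-root lower bound is classical, and for addition in $\mathbb Z_2^n$ Ambainis and Lokam [9] achieved download $O(K^{0.73})$ with $L=1$.

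Very long messages make such problems easier, as Applebaum and Arkis [10] showed for conditional disclosure of secrets. For RSPIR, this can be seen from coded caching [11] in its secretive form [12], with $K$ users and $K$ files. Let one database send the cache of a random user, and let the other send the broadcast for a random cyclic shift of the demands. The scheme of [12] then gives
$$\frac DL=\frac{Kt}{K-t}+1+\frac K{t+1},\qquad L=\binom{K-1}{t}.$$
At $t\approx\sqrt K$, the ratio $D/L$ is $(2+o(1))\sqrt K$. However, even the weaker target $D/L\le K^{1/2+\epsilon}$ forces $L\ge\exp(K^{1/2-\epsilon})$ in this family, for large $K$.

In this paper, we reach the exponent $1/2+\epsilon$ with polynomial $L$, and the constant $2+\epsilon$ with quasi-polynomial $L$. We then show that a fixed number of additional databases does not improve the exponent, and that leakage of the index, as in weakly private retrieval [13], improves it only at explicit thresholds.

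Our schemes come from a link with Hurwitz's problem of writing a product of two sums of $n$ squares as a short sum of squares of bilinear forms. Hrubeš [14] obtained the first polynomial saving over $n^2$. Recently, [15, Theorem 35] obtained $n^{\sqrt2}\operatorname{polylog}n$ over $\mathbb C$. It splits a four-index tensor into terms that have low rank across one of two cuts, and its count grows like the partition function. Lemma 1 below builds on this idea. We need an unbalanced version whose overhead tends to one, and we prove it directly by the two-expansion argument familiar from vertex operators [16].

## II. RSPIR: Problem Formulation

Each of $N\ge2$ databases stores independent uniform messages $W_k\in\mathbb F_q^L$, $k\in\mathbb Z_K$. The databases share randomness $\mathcal S$ that is independent of the messages and unknown to the user.

Database $i$ draws a uniform choice $a_i$ from a finite set. The choices are independent of one another and of $(W,\mathcal S)$. The database sends $a_i$ and an answer of at most $\ell_i$ symbols, which is a function of $(a_i,W,\mathcal S)$. A public function maps $\mathbf a=(a_1,\dots,a_N)$ to an index $\theta=\theta(\mathbf a)$, which must be uniform on $\mathbb Z_K$. Write $\mathcal A_{\mathbf a}$ for the tuple of answers. For every fixed $\mathbf a$, we require
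$$\text{[random reliability]}\qquad H(W_\theta\mid\mathcal A_{\mathbf a})=0,$$
$$\text{[database privacy]}\qquad I\big((W_k)_{k\ne\theta};\mathcal A_{\mathbf a}\big)=0.$$

Let $1\le T<N$ be the collusion size and $0\le\delta<1$ the leakage. For every set $\mathcal T$ of $T$ databases, we require
$$\text{[user privacy]}\qquad d_{\rm TV}\big(P_{\mathbf a_{\mathcal T},\theta},\,P_{\mathbf a_{\mathcal T}}\times P_\theta\big)\le\delta.$$
Adding $(W,\mathcal S)$ to the view of $\mathcal T$ does not change this distance. The model of [1] is the case $N=2$, $T=1$, $\delta=0$.

The download cost is $D=\sum_i\ell_i$. As in [1], the choices are not counted; in our schemes they take $O(\log K)$ bits. The capacity $C$ is the supremum of $L/D$ over all valid schemes.

All asymptotic statements refer to $K\to\infty$ with $N,T,\delta$ fixed. They hold over every finite field, uniformly in $q$. A scheme for length $L$ also serves every multiple of $L$, by repetition with the same choices and fresh common randomness.

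## III. Main Results

**Theorem 1.** *Consider two-database RSPIR with perfect privacy.*

*(a) Every scheme has $D/L\ge\lfloor\sqrt K\rfloor-\frac12$.*

*(b) For every fixed $\kappa>0$, there are linear schemes with*
$$L=K^{\kappa+o(1)},\qquad \frac DL\le K^{\frac12+\sqrt{\kappa^2+1/4}-\kappa+o(1)}.$$
*In particular, for fixed $0<\epsilon<1/2$ and all large $K$, one can have $D/L\le K^{1/2+\epsilon}$ with $L\le K^{1/(8\epsilon)}$.*

*(c) For fixed $0<\epsilon\le1$ and all large $K$, there is a linear scheme with*
$$L\le K^{3\ln K/\epsilon},\qquad \frac DL\le(2+\epsilon)\sqrt K.$$

**Remark 1.** Part (a) is the known square-root bound [6], [8] with an explicit constant, and serves as the benchmark. The contribution of (b) and (c) is the message length. For example, $\kappa=1$ gives a download exponent below $0.619$, and $\kappa=2$ gives one below $0.562$.

**Remark 2.** Both schemes use $K$ answers per database, the smallest possible number. They use $D-L$ symbols of common randomness, compared with $(K-1)L$ in [1].

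For general $N$ and $T$, define
$$\delta_j=\binom Tj\Big/\binom Nj,\qquad\text{so that}\qquad 1=\delta_0>\delta_1>\dots>\delta_{T+1}=0.$$

**Theorem 2.** *Fix $N,T,\delta$, and let $j\in\{1,\dots,T+1\}$ satisfy $\delta_j\le\delta<\delta_{j-1}$. Then*
$$C=\Theta\big(K^{-(1-1/j)}\big),$$
*with constants depending on $N,T,\delta$. For large $K$, this order is attained by linear schemes with $L\le K^{j\ln K}$. For fixed $\epsilon>0$ and large $K$, there is also a linear scheme with $D/L\le K^{1-1/j+\epsilon}$ and $L\le K^{j^2/(2\epsilon)}$.*

**Remark 3.** The download exponent is thus a step function of the leakage. For $T=1$, it drops from $1/2$ to $0$ exactly at $\delta=1/N$. For $N=4$ and $T=3$, it equals $3/4$, $2/3$, $1/2$ and $0$ on the successive quarters of $[0,1)$.

**Remark 4.** We do not show that our message lengths are minimal. We also do not close the factor of $2$ between parts (a) and (c) of Theorem 1.

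Section IV proves the lower bounds on download, and Section V constructs the schemes.

## IV. Converse Proof

Both bounds collect several possible answers of a database, evaluated on the same $(W,\mathcal S)$, as in [6], [8]. Neither uses database privacy.

### A. Proof of Theorem 1(a)

Let $t=\lfloor\sqrt K\rfloor$. Fix $t$ choices $a^1,\dots,a^t$ of database 1, and let $\mathbf A$ be their answers. Put $I_k=I(W_k;\mathbf A\mid W_{<k})$, so that $\sum_kI_k\le t\ell_1$.

For a choice $b$ of database 2, let $\Theta_b=\{\theta(a^i,b):1\le i\le t\}$. Its answer and $\mathbf A$ together determine all messages in $\Theta_b$. Hence
$$\ell_2\ge H(W_{\Theta_b}\mid\mathbf A)\ge\sum_{k\in\Theta_b}H(W_k\mid W_{<k},\mathbf A)=\sum_{k\in\Theta_b}(L-I_k).$$
User privacy gives $\Pr_b[k\in\Theta_b]\le t/K$. Averaging over $b$,
$$\ell_2\ge L\,\mathbb E_b|\Theta_b|-\frac{t^2}K\ell_1\ge L\,\mathbb E_b|\Theta_b|-\ell_1.$$
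Now draw the $a^i$ independently and uniformly. For each $b$, the $t$ indices $\theta(a^i,b)$ are independent and uniform. Therefore $\mathbb E|\Theta_b|\ge t-\binom t2/K\ge t-\frac12$. ∎

### B. The converse of Theorem 2

We first show that, with probability bounded away from zero, no set of fewer than $j$ databases knows much about the index. Let
$$\Lambda=\frac{2^{N+1}}{\delta_{j-1}-\delta},\qquad \gamma=\frac{\delta_{j-1}-\delta}{2\delta_{j-1}}.$$
Say that a set $I$ of databases *favors* $k$ at $\mathbf a$ if $\Pr[\theta=k\mid\mathbf a_I]>\Lambda/K$. Call $\mathbf a$ *exposed* if some $I$ with $|I|<j$ favors $\theta(\mathbf a)$.

For a $T$-set $\mathcal T$, consider the pairs $(\mathbf a_{\mathcal T},k)$ such that some $I\subseteq\mathcal T$ favors $k$. Each $I$ favors at most $K/\Lambda$ indices. These pairs therefore have probability at most $2^N/\Lambda$ under the product distribution, and at most $\delta+2^N/\Lambda$ under the true distribution.

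A random $T$-set contains a given set $I$ with $|I|<j$ with probability $\delta_{|I|}\ge\delta_{j-1}$. Averaging over $\mathcal T$ gives
$$\Pr[\mathbf a\text{ is exposed}]\le\frac{\delta+2^N/\Lambda}{\delta_{j-1}}=1-\gamma.\tag{1}$$

Next, let $t=\lceil K^{1/j}\rceil$, and draw $t$ independent choices for each database. They form a grid of tuples indexed by $\{1,\dots,t\}^N$. Let $\phi_k$ be the fraction of grid positions whose tuple is unexposed and has index $k$. By (1), $\mathbb E\sum_k\phi_k\ge\gamma$.

Take two random grid positions, and let $I$ be the set of coordinates in which they agree. We have $\Pr[|I|\ge j]\le\binom Njt^{-j}\le2^N/K$. Given $I$ and the first tuple $\mathbf a$, the second tuple is uniform among the tuples that agree with $\mathbf a$ on $I$. If $|I|<j$ and $\mathbf a$ is unexposed, their indices thus coincide with probability at most $\Lambda/K$. It follows that
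$$\mathbb E\sum_k\phi_k^2\le\frac{\Lambda+2^N}K.$$

By Cauchy–Schwarz, the expected number of $k$ with $\phi_k>0$ is at least $\gamma^2K/(\Lambda+2^N)$. Fix a grid with at least this many. Its answers have at most $tD$ symbols and determine all these messages. Hence
$$\frac DL\ge\frac{\gamma^2}{2(\Lambda+2^N)}\,K^{1-1/j}.\qquad∎$$

## V. Achievability

We arrange the messages in an array. One database compresses each row to about one message, and the other does the same to each column. The following objects make the unwanted entries cancel.

An *$(r,s,m)$ commutator system*, with $m\ge s$, consists of integer $m\times s$ matrices $X_c,Y_c$ and integer $s\times m$ matrices $X'_c,Y'_c$, for $0\le c<r$, such that
$$Y'_{c'}X_c+X'_cY_{c'}=\mathbb 1[c=c']\,I_s\qquad\text{for all }c,c'.\tag{2}$$
Since the entries are integers, (2) holds over every field.

Exterior multiplication and contraction give the familiar example $s=m=2^r$. In our schemes, $s$ governs the message length and $m/s$ the download overhead. A small overhead allows a much smaller $s$. Let $p(n)$ be the number of partitions of $n$, and let $\bar p(n)=p(0)+\dots+p(n)$.

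**Lemma 1.** *For all $h\ge1$ and $g\ge0$, there is a $\big(p(h),\bar p(g),\bar p(g+h)\big)$ commutator system.*

We prove this in Section V-E, and use it in the following form.

**Lemma 2.** *Let $r\to\infty$, and let $\tau=\tau(r)$ be bounded below by a positive constant. There are $(r,s,m)$ commutator systems with*
$$\ln s=(1+o(1))\,\tau\ln r,\qquad \ln\frac ms\le(1+o(1))\big(\sqrt{1+\tau^2}-\tau\big)\ln r+o(1).$$

**Proof.** Let $c_0=\pi\sqrt{2/3}$. The Hardy–Ramanujan formula [17] states that $p(n)\sim e^{c_0\sqrt n}/(4\sqrt3\,n)$. Summing it gives $\bar p(n)\sim c_1n^{-1/2}e^{c_0\sqrt n}$ for a constant $c_1>0$.

Take the least $h$ with $p(h)\ge r$, so that $c_0\sqrt h=(1+o(1))\ln r$. Apply Lemma 1 with $g=\lceil\tau^2h\rceil$, and discard the surplus matrices. Then $\ln s=(1+o(1))c_0\sqrt g$ and
$$\ln(m/s)\le c_0\big(\sqrt{g+h}-\sqrt g\big)+o(1)\le c_0\sqrt h\,\big(\sqrt{1+\tau^2}-\tau\big)+o(1).\qquad∎$$

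We will also use the inequality $\sqrt{1+\tau^2}-\tau\le1/(2\tau)$.

### A. The basic step

Consider a quantity that depends on the choices and on inputs known to all databases. We say that the databases *disclose* it if two conditions hold for every fixed tuple of choices. First, the user can compute the quantity. Second, the distribution of the answers, over fresh common randomness, depends on the inputs only through this quantity. Disclosing $W_\theta$ gives both random reliability and database privacy.

**Lemma 3.** *Suppose that the choice of database 1 determines matrices $\mathbf X_k,\mathbf X'_k$ for $0\le k<n_2$, and the choice of database 2 determines $\mathbf Y_i,\mathbf Y'_i$ for $0\le i<n_1$. The unprimed matrices are $m\times s$ and the primed ones are $s\times m$. Put*
$$\Phi_{ik}=\mathbf Y'_i\mathbf X_k+\mathbf X'_k\mathbf Y_i.$$
*For input vectors $V_{ik}$ and $Z$ of length $s$, the databases can disclose $\sum_{i,k}\Phi_{ik}V_{ik}+Z$ with download $(n_1+n_2)m+2s$.*

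**Proof.** Take independent uniform vectors $R_i,R'_k$ of length $m$, and $R_*$ of length $s$. Database 1 sends
$$A_i=\sum_k\mathbf X_kV_{ik}+R_i\quad(0\le i<n_1),\qquad A_*=\sum_k\mathbf X'_kR'_k+R_*.\tag{3}$$
Database 2 sends
$$B_k=\sum_i\mathbf Y_iV_{ik}+R'_k\quad(0\le k<n_2),\qquad B_*=\sum_i\mathbf Y'_iR_i-R_*-Z.\tag{4}$$
The user computes
$$\sum_i\mathbf Y'_iA_i+\sum_k\mathbf X'_kB_k-A_*-B_*=\sum_{i,k}\Phi_{ik}V_{ik}+Z.\tag{5}$$
For fixed inputs, the vectors $A_i$, $B_k$ and $A_*$ are jointly uniform. By (5), they and the disclosed value determine $B_*$. ∎

### B. Proof of Theorem 1(b)

The databases choose $a,b\in\{0,\dots,K-1\}$, and $\theta=a+b\bmod K$. This gives perfect user privacy. To keep $s$ small, we need a commutator system with $r$ only of order $\sqrt K$. We use it to select one digit of the index, and select the other digit by interpolation.

Let $n=\lceil\sqrt K\rceil$. Write $a=a'n+a''$ and $b=b'n+b''$, with all four digits in $[0,n)$. Let $d=O(\log K)$ be the least integer with $q^d>2n$, and let $\omega$ be a primitive element of $\mathbb F_{q^d}$. Take a $(3n,s,m)$ commutator system. Set $L=ds$, and regard each message as a vector in $\mathbb F_{q^d}^s$.

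Both databases form the same $2n\times4n$ array $V$. For $0\le c<2n$, its $c$-th diagonal is defined by
$$\sum_{i=0}^{2n-1}\omega^{il}\,V_{i,i+c}=W_{(cn+l)\bmod K},\qquad0\le l<2n.\tag{6}$$
This is an invertible Vandermonde system. All other entries of $V$ are zero. In Lemma 3, take
$$\mathbf X_k=\omega^{ka''}X_{k-a'},\qquad \mathbf Y_i=\omega^{ib''}Y_{i+b'},$$
and define the primed matrices in the same way. Matrices with subscripts outside $[0,3n)$ are zero. Since $0\le i+b'<3n$, identity (2) gives
$$\Phi_{ik}=\omega^{ib''+ka''}\,\mathbb 1[k=i+a'+b']\,I_s.$$
By (6), with $c=a'+b'$ and $l=a''+b''$,
$$\sum_{i,k}\Phi_{ik}V_{ik}=\omega^{(a'+b')a''}\,W_\theta.$$
The scalar is nonzero and known to the user. With $Z=0$, the databases therefore disclose $W_\theta$, and $D/L=6nm/s+2$.

Lemma 2 with $r=3n$ and $\tau=2\kappa$ gives the first assertion. For the second, choose $\kappa$ strictly between $\frac1{8\epsilon}-\frac\epsilon2$ and $\frac1{8\epsilon}$. Then $\sqrt{\kappa^2+1/4}-\kappa<\epsilon$. ∎

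### C. Arbitrary index functions and proof of Theorem 1(c)

A larger commutator system lets the coefficients depend on the choices in any way, and this permits a recursion over the databases.

**Lemma 4.** *Suppose that an $(nK,s,m)$ commutator system exists, and that each of $j$ databases has $K$ choices. For $k\in\{0,\dots,n-1\}^j$, let $\Psi_k(\mathbf a)$ be arbitrary public $w\times w$ matrices. For input matrices $V_k,Z$ of size $w\times s^{j-1}$, a linear scheme discloses $\sum_k\Psi_k(\mathbf a)V_k+Z$ with download at most $j(n+1)^{j-1}w\,m^{j-1}$.*

**Proof.** We use induction on $j$, for all $w$ at once. For $j=1$, the database sends the value.

For $j\ge2$, write $\mathbf a=(\mathbf a',b)$, where $b$ is the last choice. Write the array index as $(i,k)$, where $0\le i<n$ and $k$ takes $n^{j-1}$ values. Label the matrices of the commutator system by the $nK$ pairs $(i,b)$. Define
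$$\mathbf X_k=\sum_{\tilde\imath,\tilde b}\Psi_{\tilde\imath k}(\mathbf a',\tilde b)\otimes X_{(\tilde\imath,\tilde b)},\qquad \mathbf Y_i=I_w\otimes Y_{(i,b)}.$$
Define $\mathbf X'_k,\mathbf Y'_i$ in the same way from $X',Y'$. By (2), $\Phi_{ik}=\Psi_{ik}(\mathbf a',b)\otimes I_s$. Reshape the inputs into $ws\times s^{j-2}$ matrices, so that multiplication by $\Psi$ becomes multiplication by $\Psi\otimes I_s$. Then (3) and (4), applied to each column, disclose the required value.

The last database sends (4). This takes at most $(n^{j-1}+1)wm^{j-1}\le(n+1)^{j-1}wm^{j-1}$ symbols.

Each of the $n+1$ quantities in (3) is an instance of the lemma for the first $j-1$ databases, after the coefficients are padded with zeros to size $wm\times wm$. These databases disclose them using independent randomness, at total cost at most
$$(n+1)\cdot(j-1)(n+1)^{j-2}\cdot wm\cdot m^{j-2}.$$
Their answers can be simulated from the values in (3), so privacy is preserved. Adding the two costs proves the bound. ∎

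Take $w=1$ and $n=\lceil K^{1/j}\rceil$. Place the messages in distinct cells of the array, and fill the other cells with zeros. Let $\Psi_k(\mathbf a)$ be the indicator of the cell that holds message $a_1+\dots+a_j\bmod K$. Then $j$ databases disclose $W_{a_1+\dots+a_j}+Z$ with
$$r=nK,\qquad L=s^{j-1},\qquad \frac DL\le j(n+1)^{j-1}\Big(\frac ms\Big)^{j-1}.\tag{7}$$

For Theorem 1(c), let $j=2$ and $Z=0$, so that $\ln r=(\frac32+o(1))\ln K$. Apply Lemma 2 with $\tau=\ln r/(0.8\epsilon)$. We obtain
$$\ln L=(2.8125+o(1))\frac{\ln^2K}\epsilon,\qquad \ln\frac ms\le0.4\epsilon+o(1).$$
Since $0.4\epsilon<\ln(1+\epsilon/2)$ for $0<\epsilon\le1$, the claim follows. ∎

### D. The achievability of Theorem 2

Every database $i$ draws a uniform $a_i\in\mathbb Z_K$. As part of its choice, database 1 also draws a uniform $j$-subset $J$ of the databases. The index is $\theta=\theta_J$, where $\theta_I=\sum_{i\in I}a_i\bmod K$.

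For every $j$-subset $I$, its members disclose $W_{\theta_I}+Z_I$ by (7). The $Z_I$ are independent uniform pads from the common randomness. Database 1 also sends $Z_J$. The user recovers $W_\theta$, and every other disclosed value is masked by an unused pad.

Given $J\not\subseteq\mathcal T$, the index is uniform and independent of the choices of $\mathcal T$. The leakage is therefore at most $\Pr[J\subseteq\mathcal T]=\delta_j\le\delta$. The download satisfies
$$D/L=O\big(K^{1-1/j}(m/s)^{j-1}\big).$$

For $j=1$ we have $L=1$, and we are done. For $j\ge2$, note that $(j-1)\ln r=(j-1/j+o(1))\ln K$. Lemma 2 with $\tau=\ln K$ gives $L\le K^{j\ln K}$ and $m/s=O(1)$. With $\tau=j/(2\epsilon)$, it gives
$$L=K^{(j^2-1)/(2\epsilon)+o(1)},\qquad (m/s)^{j-1}\le K^{\epsilon(1-1/j^2)+o(1)}.\qquad∎$$

### E. Proof of Lemma 1

We construct Laurent polynomials whose values at $z=1$ give the right side of (2), up to a change of basis. Their nonpositive and positive powers of $z$ will give the two terms on the left.

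Let $x,u,y,v$ be four lists of $g+h$ variables each. Work with formal power series in these variables over $\mathbb Z[z,z^{-1},(z-1)^{-1}]$. Put
$$\rho_i=\frac{1+(1-z^{-1})x_i}{1+(z-1)x_i},\qquad \xi_i=z\rho_i,\qquad \eta_i=1+u_i.$$
Let $G$ be the product of the following six series, in which $i,j$ range over $1,\dots,g+h$:
$$G_{xu}=\prod_{i,j}\frac{(\xi_i-\eta_j)(z-1)}{(\xi_i-1)(z-\eta_j)},\qquad G_{yv}=\prod_{i,j}(1-y_iv_j),$$
$$G_{xy}=\prod_{i,j}\frac{1-y_j/\xi_i}{1-y_j/z},\qquad G_{uv}=\prod_{i,j}\frac{1-\eta_iv_j}{1-v_j},$$
$$G_{xv}=\prod_{i,j}\frac{1-\xi_iv_j}{1-zv_j},\qquad G_{uy}=\prod_{i,j}\frac{1-y_j/\eta_i}{1-y_j}.$$
Since $1/(\xi_i-1)=1/(z-1)+x_i$, we also have
$$G_{xu}=\prod_{i,j}\Big(1-\frac{x_iu_j}{1-u_j/(z-1)}\Big).\tag{8}$$

Below, $\lambda,\mu$ are partitions of $h$, and $\alpha,\beta$ are partitions of size at most $g$. We write $x^\lambda=\prod_ix_i^{\lambda_i}$, and use square brackets to extract coefficients. Define $\bar p(g)\times\bar p(g)$ matrices $F_{\lambda\mu}(z)$ by
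$$F_{\lambda\mu}(z)_{\beta\alpha}=[x^\lambda u^\mu y^\alpha v^\beta]\,G.$$

*Step 1: the value at $z=1$.* Substitute $x_i\mapsto x_i/(z-1)$ and $u_i\mapsto(z-1)u_i$. This leaves $F_{\lambda\mu}$ unchanged, because $|\lambda|=|\mu|$. After the substitution, by (8),
$$\xi_i=\frac{z+x_i}{1+x_i},\qquad \eta_i=1+(z-1)u_i,\qquad G_{xu}=\prod_{i,j}\Big(1-\frac{x_iu_j}{1-u_j}\Big).$$
All six series now have coefficients in $\mathbb Z[z,z^{-1}]$. Thus the entries of $F_{\lambda\mu}$ are Laurent polynomials.

At $z=1$ we have $\xi_i=\eta_i=1$, so only $G_{xu}$ and $G_{yv}$ remain. The terms of $G_{xu}$ with equal degrees in $x$ and $u$ are those of $\prod(1-x_iu_j)$. Define $E_{\lambda\mu}=[x^\lambda u^\mu]\prod(1-x_iu_j)$, and define $E_{\alpha\beta}$ likewise. Then
$$F_{\lambda\mu}(1)_{\beta\alpha}=E_{\lambda\mu}E_{\alpha\beta}.\tag{9}$$

Up to sign, $E_{\lambda\mu}$ counts the zero-one matrices with row sums $\lambda$ and column sums $\mu$. For row sums $\lambda$, the column sums are lexicographically at most the conjugate partition of $\lambda$, with equality only for the left-justified matrix. For each size, $E$ is therefore triangular with diagonal entries $\pm1$, after a permutation of its rows. Entries between different sizes vanish. So both $(E_{\lambda\mu})$ and $(E_{\alpha\beta})$ are invertible over $\mathbb Z$.

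*Step 2: expansion at $z=0$.* Return to the original variables. For a series $f(\zeta)=1+\sum_{d\ge1}f_d\zeta^d$ with indeterminate coefficients, we have
$$\prod_i\frac{f(y_i)f(\xi_i)}{f(z)}=\sum_\nu f_\nu\,Q_\nu(y,\xi,z),\qquad f_\nu=\prod_lf_{\nu_l}.\tag{10}$$
Here $\nu$ ranges over all partitions. Each $Q_\nu$ is an integer polynomial, homogeneous of degree $|\nu|$ in $(y,\xi,z)$, that does not depend on $f$. Now take
$$f(\zeta)=\prod_j(1-\zeta v_j)\,\frac{1-\zeta/\eta_j}{1-\zeta}.$$
Then $\prod_if(y_i)=G_{yv}G_{uy}$ and $\prod_i\big(f(\xi_i)/f(z)\big)=G_{xv}G_{xu}$. Expanding at $z=0$, we get
$$G=\sum_\nu\big(G_{uv}f_\nu\big)\,\big(G_{xy}Q_\nu(y,\xi,z)\big).\tag{11}$$
The substitution into (10) is legitimate because $\xi_i$ is $z$ times a power series in $z$ and $x_i/z$. The first factor in (11) involves only $u,v$, and the second only $x,y,z$.

The coefficient of $x_i^k$ in $\rho_i^{\pm1}$ contains only powers of $z$ in $[-k,k]$. By homogeneity, $[y^\alpha]G_{xy}Q_\nu$ equals $z^{|\nu|-|\alpha|}$ times an integer polynomial in the $\rho_i^{\pm1}$. Hence $[x^\lambda y^\alpha]G_{xy}Q_\nu$ contains only powers of $z$ within distance $h$ of $|\nu|-|\alpha|$. In particular, nonpositive powers occur only if $|\nu|\le g+h$. For these $\bar p(g+h)$ partitions $\nu$, define
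$$(X_\lambda)_{\nu\alpha}=\sum_{k\le0}[z^kx^\lambda y^\alpha]\,G_{xy}Q_\nu(y,\xi,z),\qquad (Y'_\mu)_{\beta\nu}=[u^\mu v^\beta]\,G_{uv}f_\nu.$$
By (11),
$$\sum_{k\le0}[z^k]F_{\lambda\mu}=Y'_\mu X_\lambda.\tag{12}$$

*Step 3: expansion at $z=\infty$.* Let
$$\tilde f(\zeta)=\prod_j(1-\zeta y_j)\,\frac{1-\zeta\eta_j}{1-\zeta}.$$
Then $\prod_i\tilde f(v_i)=G_{yv}G_{uv}$ and $\prod_i\big(\tilde f(1/\xi_i)/\tilde f(1/z)\big)=G_{xy}G_{xu}$. Moreover, $1/\xi_i$ is $1/z$ times a power series in $1/z$ and $zx_i$. So (10) gives
$$G=\sum_\nu\big(G_{xv}Q_\nu(v,1/\xi,1/z)\big)\,\big(G_{uy}\tilde f_\nu\big).$$
The second factor involves only $u,y$. As in Step 2, the coefficient of $x^\lambda v^\beta$ in the first factor contains only powers of $z$ within distance $h$ of $|\beta|-|\nu|$. Positive powers occur only if $|\nu|\le g+h$. For these $\nu$, define
$$(X'_\lambda)_{\beta\nu}=\sum_{k>0}[z^kx^\lambda v^\beta]\,G_{xv}Q_\nu(v,1/\xi,1/z),\qquad (Y_\mu)_{\nu\alpha}=[u^\mu y^\alpha]\,G_{uy}\tilde f_\nu.$$
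Then
$$\sum_{k>0}[z^k]F_{\lambda\mu}=X'_\lambda Y_\mu.\tag{13}$$

*Step 4: normalization.* A Laurent polynomial has the same expansion at $0$ and at $\infty$, and its coefficients sum to its value at $1$. Adding (12) and (13), and using (9),
$$Y'_\mu X_\lambda+X'_\lambda Y_\mu=E_{\lambda\mu}\,\bar E,\qquad\text{where }\bar E_{\beta\alpha}=E_{\alpha\beta}.$$
Multiply all primed matrices on the left by $\bar E^{-1}$. Then replace the pairs $(Y_\mu,Y'_\mu)$ by their integer linear combinations given by the inverse of $(E_{\lambda\mu})$. The result satisfies (2) with $r=p(h)$, $s=\bar p(g)$ and $m=\bar p(g+h)$. ∎
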